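# Variance Estimation without Fourth-Order Conditions for Survey Means and Debiased Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency of a survey variance estimator is customarily proved under a condition on the joint inclusion probabilities of four units, whereas the point estimator needs only those of two. We ask whether the extra condition is necessary. Under the usual second-order conditions alone, the Horvitz–Thompson variance estimator for a sample of size $n$ from a population of size $N$ has worst-case normalized error of exact order $\min(1,\sqrt N/n)$. It is therefore root-$n$ consistent when the sampling fraction does not vanish. When $n\le\sqrt N$, there are designs under which no unbiased variance estimator is consistent in mean. We construct a spectral variance estimator that is root-$n$ consistent for every sampling fraction. Its rate is minimax over a range of design classes, and it does not require positive joint inclusion probabilities. As a consequence, the variance of the cross-fitted imputation estimator of Dagdoug and Haziza (2026) can be estimated consistently without their fourth-order design condition or their fourth-moment condition.

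## 1 Introduction

Survey estimates are published with standard errors, and asymptotic theory asks more of the sampling design for the standard error than for the estimate. The variance of a weighted mean involves pairs of units, so the variance of a variance estimator involves quadruples. Following Breidt and Opsomer (2000), consistency is usually proved under a condition on fourth-order inclusion probabilities. Such conditions appear in work on two-stage sampling (Chauvet and Vallée, 2020; Chauvet et al., 2026) and on general experimental designs (Middleton, 2021).

These conditions are hard to check. For rejective sampling, Boistard et al. (2012) verify them through Edgeworth expansions. Controlled designs are constructed to match prescribed second-order probabilities, and the construction places no restriction on higher orders (Wynn, 1977; Rao and Nigam, 1990).

Our starting point is the treatment of item nonresponse by Dagdoug and Haziza (2026). They estimate a finite population mean by a cross-fitted augmented inverse-probability-weighted (AIPW) estimator. Its consistency requires second-order design conditions and a finite second moment. For variance estimation they add a fourth-order design condition and a finite fourth moment. Their theory also assumes a positive limiting sampling fraction, while their main simulation samples 2.5% of the population. Does variance estimation really require more than point estimation, and does the answer depend on the sampling fraction?

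We give four results. First, in their asymptotic regime, both additional assumptions can be deleted. Second, for small sampling fractions, second-order conditions suffice for the customary variance estimator exactly when $n/\sqrt N\to\infty$. When $n\le\sqrt N$, the failure extends to every unbiased estimator. Third, a biased estimator based on the leading eigenvectors of the design covariance attains the minimax rate for every sampling fraction. Fourth, the consistency results carry over to cross-fitted pseudo-values.

Several ingredients have precedents. The principle that pairwise near-independence implies near-independence of most larger tuples appears, for measures on finite product spaces, in Bapst and Coja-Oghlan (2016). Low-rank approximation of bounded matrices is familiar from Frieze and Kannan (1999) and Chatterjee (2015). Variance approximations of diagonal-plus-low-rank form were derived for particular high-entropy designs by Hájek (1964) and Deville and Tillé (2005). The use of block designs as sampling designs goes back to Chakrabarti (1963). To our knowledge, the error bounds below, the threshold $\sqrt N$, and the lower bounds are new.

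Section 2 gives the notation and assumptions. Section 3 treats the customary variance estimator, Section 4 the spectral estimator, and Section 5 cross-fitted imputation. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Theoretical setup

### 2.1 Population and observed data

A sample $S$ of size $n$ is drawn from $U=\{1,\dots,N\}$, and $f=n/N$. Let $I_k$ be the sample membership indicator of unit $k$. Write $\pi_k$ and $\pi_{k\ell}$ for the inclusion probabilities, with $\pi_k>0$ and $\pi_{kk}=\pi_k$, and set $\Delta_{k\ell}=\pi_{k\ell}-\pi_k\pi_\ell$. Design expectation is denoted by $E_p$.

For $y\in\mathbb R^N$, the variance of the Horvitz–Thompson mean $N^{-1}\sum_{k\in S}y_k/\pi_k$ and its customary estimator (Horvitz and Thompson, 1952) are

$$
V(y)=\frac1{N^2}\sum_{k,\ell\in U}\Delta_{k\ell}\frac{y_k}{\pi_k}\frac{y_\ell}{\pi_\ell},
\qquad
\widehat V_{\rm HT}(y)=\frac1{N^2}\sum_{k,\ell\in S}\frac{\Delta_{k\ell}}{\pi_{k\ell}}\frac{y_k}{\pi_k}\frac{y_\ell}{\pi_\ell}.
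$$

The latter is unbiased when all $\pi_{k\ell}$ are positive. We measure the error of a variance estimator by

$$
\operatorname{Err}(\widehat V;y)=n\,E_p\big|\widehat V(y)-V(y)\big|.
$$

When $nV(y)$ stays away from zero and infinity, this has the order of the mean relative error. Our bounds involve

$$
M_2(y)=\frac1N\sum_{k\in U}y_k^2,
\qquad
\omega(y)=\inf_{t>0}\Bigg\{\Big(\frac1{nN}\sum_{|y_k|\le t}y_k^4\Big)^{1/2}+\frac1N\sum_{|y_k|>t}y_k^2\Bigg\}.
$$

If the population fourth moments are bounded, then $\omega(y)=O(n^{-1/2})$. If the squares $y_k^2$ are only uniformly integrable, then $\omega(y)\to0$.

### 2.2 Probabilistic assumptions

Sections 3 and 4 are design-based. In Section 5, unit $k$ also has covariates $\mathbf x_k$ and a response indicator $r_k$, and $y_k$ is observed when $I_kr_k=1$. Let $\mathbf X$ collect the population covariates. We then use the following assumptions of Dagdoug and Haziza (2026), with their labels.

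- **(A1)** Given $\mathbf X$, the sample is independent of the outcomes and response indicators.
- **(A2)** The triples $(\mathbf x_k,y_k,r_k)$ are the first $N$ terms of an i.i.d. sequence with law $P$.
- **(A3)** Given $\mathbf x_k$, the variables $y_k$ and $r_k$ are independent.
- **(A4)** The propensity $p_k=P(r_k=1\mid\mathbf x_k)$ is bounded away from zero.
- **(M1)** $E_P[y_1^2]<\infty$.

Write $m_k=E[y_k\mid\mathbf x_k]$, $\epsilon_k=y_k-m_k$ and $\sigma_k^2=E[\epsilon_k^2\mid\mathbf x_k]$. Statements under this model are conditional on $\mathbf X$ and hold for almost every covariate sequence.

### 2.3 Asymptotic framework

We consider sequences of populations and designs with $n\to\infty$. The design assumptions of Dagdoug and Haziza (2026) are as follows.

- **(D1)** The fraction $f$ has a positive limit.
- **(D2)** All $\pi_k$ and $\pi_{k\ell}$ are bounded away from zero.
- **(D3)** $\max_{k\ne\ell}|\Delta_{k\ell}|=O(1/n)$.
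- **(D4)** $E_p[(I_iI_j-\pi_i\pi_j)(I_kI_\ell-\pi_k\pi_\ell)]\to0$ uniformly over distinct $i,j,k,\ell$.

We replace all four by one second-order condition, which follows from (D2)–(D3) and allows $f\to0$.

- **(S)** For a constant $C_0\ge1$ and all $k\ne\ell$,
$$
\pi_k\ge\frac f{C_0},\qquad\Big|\frac{\pi_{k\ell}}{\pi_k\pi_\ell}-1\Big|\le\frac{C_0}n.
$$

The finite-sample bounds apply more widely. Define the matrix $\Gamma$ by

$$
\Gamma_{k\ell}=\frac{f\Delta_{k\ell}}{\pi_k\pi_\ell},
\qquad\text{so that}\qquad nV(y)=\frac1N\,y^\top\Gamma y.
$$

Let $K$ be $\Gamma$ with its diagonal set to zero. We describe a design by two numbers,

$$
\Lambda=\max(1,\|\Gamma\|_{\rm op}),
\qquad
\kappa^2=f\max_{k\in U}\sum_{\ell\ne k}\Big(\frac{\pi_{k\ell}}{\pi_k\pi_\ell}-1\Big)^2.
$$

The first bounds the design effect, since $V(y)\le\Lambda M_2(y)/n$. The second measures pairwise dependence. Under (S),

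$$
|K_{k\ell}|\le C_0/N,\qquad\Lambda\le2C_0,\qquad\kappa\le C_0n^{-1/2}.\tag{1}
$$

## 3 The customary variance estimator

### 3.1 Consistency from second-order conditions

The classical proof expands the variance of the double sum defining $\widehat V_{\rm HT}$, which produces fourth-order probabilities. This expansion can be avoided. For fixed $k$, the sum over $\ell\ne k$ is itself a Horvitz–Thompson estimator, whose error is controlled by second-order probabilities. It remains to average these errors over the sampled $k$.

**Theorem 1.** *Suppose that $\pi_{k\ell}\ge\lambda\pi_k\pi_\ell$ for some $\lambda\in(0,1]$ and all $k\neq\ell$. Then, for every $y\in\mathbb R^N$,*

$$
\operatorname{Err}(\widehat V_{\rm HT};y)\le2\Lambda^{3/2}\omega(y)+\frac{5\Lambda}{\lambda}\,\kappa\min\big(\sqrt n,\sqrt{N/n}\big)\,M_2(y).
$$

*Proof.* See Appendix B.1.

Substituting (1) gives the following result.

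**Corollary 1.** *Assume (S). If the population fourth moments are bounded, then*

$$
\operatorname{Err}(\widehat V_{\rm HT};y)=O\{\min(1,\sqrt N/n)\}.
$$

*In particular, the error is $O(n^{-1/2})$ under (D1)–(D3). If the $y_k^2$ are only uniformly integrable, the error tends to zero whenever $n/\sqrt N\to\infty$.*

Dagdoug and Haziza (2026) use (D4) only through their Lemma E.4, whose conclusion now follows without it. Their Theorems 1, 2 and 4 and their Corollary 1 therefore remain true when (D4) is deleted.

**Remark 1.** Condition (D4) does not follow from (D1)–(D3). Identify $U$ with $\mathbb F_2^d$ and let $S$ be a uniformly chosen affine hyperplane. The first- and second-order probabilities are those of simple random sampling with $f=1/2$. If four distinct units sum to zero, any hyperplane containing three of them contains the fourth. For such units, the expectation in (D4) tends to $1/8-1/16$.

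For arbitrary sampling fractions, a third-order condition is enough. Let

$$
\tau=\max_{j,k,\ell\ \text{distinct}}\Big|\frac{\pi_{jk\ell}}{\pi_j\pi_k\pi_\ell}-1\Big|.
$$

**Proposition 1.** *Assume (S) and $n\ge2C_0$. For a constant $C$ depending only on $C_0$,*

$$
\operatorname{Err}(\widehat V_{\rm HT};y)\le C\{\omega(y)+(\tau+n^{-1})^{1/2}M_2(y)\}.
$$

*Proof.* See Appendix B.2.

### 3.2 Challenges with small sampling fractions

We next show that Theorem 1 cannot be improved. To avoid rounding in the lower bounds, call $(n,N)$ *admissible* if $n\ge9$ is a power of $3$, $N$ is a power of $9$, and $N\ge3n$. Every pair with $n\le N$ is within constant factors of an admissible pair.

For $2n^{-1/2}\le\kappa_0\le1$, let $\mathcal D(\kappa_0)$ be the class of designs of fixed size $n$ satisfying

$$
\pi_k=f,\qquad\pi_{k\ell}\ge f^2/2,\qquad\Lambda\le2,\qquad\kappa\le\kappa_0.
$$

**Theorem 2.** *Let $(n,N)$ be admissible. There is a design in $\mathcal D(\kappa_0)$ whose joint inclusion probabilities are those of simple random sampling multiplied by $1\pm\kappa_0/(2\sqrt n)$, and which has the following properties.*

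*(i) The customary estimator satisfies*

$$
\max_{y\in\{-1,1\}^N}\operatorname{Err}(\widehat V_{\rm HT};y)\ge\frac{\kappa_0}{28}\min\big(\sqrt n,\sqrt{N/n}\big).
$$

*(ii) If $n\le\sqrt N$, every estimator $\widetilde V$ that is design-unbiased for $V(y)$ on $\{-1,1\}^N$ satisfies*

$$
\max_{y\in\{-1,1\}^N}\operatorname{Err}(\widetilde V;y)\ge\frac{\kappa_0\sqrt n}{56}.
$$

*Proof.* See Appendix B.3.

With $\kappa_0=2n^{-1/2}$, the design satisfies (S) with $C_0=2$. The order $\min(1,\sqrt N/n)$ in Corollary 1 is therefore exact. Along admissible sizes, (S) guarantees consistency of the customary estimator if and only if $n/\sqrt N\to\infty$. Part (ii) covers the Sen–Yates–Grundy estimator, as well as estimators that are not quadratic or that use the whole design.

**Remark 2.** The failure occurs for ordinary populations. Take $n\le\sqrt N$ and $\kappa_0=8n^{-1/2}$, and let the $y_k$ be i.i.d. signs with mean $1/2$. The joint inclusion probabilities differ from those of simple random sampling only by factors $1\pm4/n$. Under the joint law, the sample mean is asymptotically normal and $nV(y)\to3/4$. Nevertheless, $n\widehat V_{\rm HT}$ converges in distribution to $7/4$ or $-1/4$ with equal probabilities; see Appendix B.3.

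## 4 Spectral variance estimation

### 4.1 Construction

The customary estimator estimates every spectral component of $y^\top Ky$. Components with small eigenvalues contribute little to the variance, but their estimation errors can accumulate. We discard them.

Write $K=\sum_i\nu_iu_iu_i^\top$ with orthonormal eigenvectors $u_i$. Define

$$
\widehat V_{\rm sp}(y)=\frac1{N^2}\sum_{k\in S}\frac{1-\pi_k}{\pi_k^2}y_k^2
+\frac1{nN}\sum_{i:\,|\nu_i|>\kappa}\nu_i\Big(\sum_{k\in S}\frac{u_{ik}y_k}{\pi_k}\Big)^2.\tag{2}
$$

The estimator depends on the design only through $(\pi_k,\pi_{k\ell})$, has no tuning parameter, and never divides by $\pi_{k\ell}$. At most $n$ eigenvalues are retained, because $\sum_i\nu_i^2\le n\kappa^2$. A negative value can be replaced by zero without increasing the error.

For simple random sampling with $2\le n<N$, only the constant eigenvector is retained. Then (2) equals $(1-f)n^{-2}\sum_{k\in S}(y_k-\bar y_S)^2$.

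### 4.2 Rate of convergence and optimality

**Theorem 3.** *For every design and every $y\in\mathbb R^N$,*

$$
\operatorname{Err}(\widehat V_{\rm sp};y)\le2\Lambda^{3/2}\omega(y)+4\Lambda\kappa M_2(y).
$$

*In particular, under (S) and bounded fourth moments, the error is $O(n^{-1/2})$ whatever the size of $N$.*

*Proof.* See Appendix C.1.

Knowledge of higher-order inclusion probabilities does not improve the worst-case rate.

**Theorem 4.** *Let $(n,N)$ be admissible. There is a design in $\mathcal D(\kappa_0)$ under which every estimator $\widetilde V$, including those that use the whole design, satisfies*

$$
\max_{y\in\{-1,1\}^N}\operatorname{Err}(\widetilde V;y)\ge\kappa_0/12.
$$

*Proof.* See Appendix C.2.

Table 1 collects the results. The customary estimator is rate-optimal when the sampling fraction does not vanish, and otherwise loses the factor $\min(n,N/n)^{1/2}$.

**Table 1.** Exact order of the worst-case error for $|y_k|\le1$ and admissible sizes.

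| Estimator | Over $\mathcal D(\kappa_0)$ | Case $\kappa_0\asymp n^{-1/2}$ |
|---|---|---|
| Horvitz–Thompson | $\kappa_0\min(\sqrt n,\sqrt{N/n})$ | $\min(1,\sqrt N/n)$ |
| Best unbiased estimator, $n\le\sqrt N$ | $\kappa_0\sqrt n$ | $1$ |
| Spectral | $\kappa_0$ | $n^{-1/2}$ |
| Best estimator | $\kappa_0$ | $n^{-1/2}$ |

**Remark 3.** Theorem 3 can be applied from an upper bound on the variance alone. Suppose that all $\pi_k<1$ and that $V(y)$ never exceeds $1+\varepsilon$ times the variance under Poisson sampling with the same $\pi_k$. The correlation matrix $R$ of the indicators then satisfies $R^2\preceq(1+\varepsilon)R$. Its diagonal gives $\sum_{\ell\ne k}R_{k\ell}^2\le\varepsilon$, and hence $\kappa^2\le\Lambda^2\varepsilon/f$. If the $\pi_k$ are bounded away from zero and $\varepsilon\to0$, the spectral estimator is consistent for bounded outcomes without any further design condition.

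## 5 Variance estimation based on cross-fitting

We return to item nonresponse. Let $\widehat m_k$ and $\widehat p_k\in(0,1]$ be the cross-fitted predictions of Dagdoug and Haziza (2026, Section 6.1). They come from a fixed number of balanced random folds, and the propensity learner uses no outcomes. The oracle and fitted pseudo-values are

$$
\eta_k=m_k+\frac{r_k\epsilon_k}{p_k},
\qquad
\widehat\eta_k=\widehat m_k+\frac{r_k(y_k-\widehat m_k)}{\widehat p_k}.
$$

Their Horvitz–Thompson means are the oracle estimator $\widehat\mu_{\rm or}$ and the cross-fitted AIPW estimator $\widehat\mu_{\rm cf}$ of $\mu=N^{-1}\sum_{k\in U}y_k$. The variance of $\widehat\mu_{\rm or}-\mu$ is $V_{\rm tot}=V_1+V_2$, where

$$
V_1=E[V(\eta)],\qquad V_2=\frac1{N^2}\sum_{k\in U}\frac{1-p_k}{p_k}\sigma_k^2.
$$

For the second component we use their estimator

$$
\widehat V_2=\frac1{N^2}\sum_{k\in S}\frac{r_k(1-\widehat p_k)}{\pi_k\widehat p_k^{\,2}}(y_k-\widehat m_k)^2.
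$$

**Theorem 5.** *Assume (A1)–(A4), (M1) and (S). Suppose that $\min_{k\in S}\widehat p_k$ exceeds a positive constant with probability tending to one, and that*

$$
\frac1n\sum_{k\in S}\{(\widehat m_k-m_k)^2+(\widehat p_k-p_k)^2\}=o_P(1).
$$

*Then*

$$
n\{\widehat V_{\rm sp}(\widehat\eta)+\widehat V_2-V_{\rm tot}\}=o_P(1).
$$

*The same holds with $\widehat V_{\rm HT}$ in place of $\widehat V_{\rm sp}$ if either $n/\sqrt N\to\infty$ or $\tau\to0$.*

*Proof.* See Appendix D.1.

Remark 2, with complete response, shows that the last sentence needs some such restriction.

For confidence intervals we retain the remaining conditions of Dagdoug and Haziza (2026). Let $c_2=\lim NV_2$, which exists by the strong law. Let $\mathcal R_m$ and $\mathcal R_p$ be the expected mean squared prediction errors on a held-out fold.

- **(CL)** $NV_1\to c_1$ with $c_1+c_2>0$. If $c_1>0$, the conditional law of $V_1^{-1/2}N^{-1}\sum_{k\in U}(I_k/\pi_k-1)\eta_k$, given all population triples, converges in probability to $\mathcal N(0,1)$.
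- **(R)** The $\sigma_k^2$ are uniformly bounded. In each fold, $\mathcal R_m\to0$, $\mathcal R_p\to0$ and $n\mathcal R_m\mathcal R_p\to0$.

**Corollary 2.** *Assume (A1)–(A4), (M1), (D1)–(D3), (CL), (R), and the lower bound on $\widehat p_k$ in Theorem 5. For $\widehat V=\widehat V_{\rm HT}$ or $\widehat V=\widehat V_{\rm sp}$,*

$$
\frac{\widehat\mu_{\rm cf}-\mu}{\{\widehat V(\widehat\eta)+\widehat V_2\}^{1/2}}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).
$$

*Proof.* See Appendix D.2.

## 6 Final remarks

Under (S), the customary variance estimator needs no further design condition when $n/\sqrt N\to\infty$, and a third-order condition suffices otherwise. The spectral estimator needs no further condition at any sampling fraction. For debiased imputation, the design and moment assumptions that give a consistent point estimator also give a consistent variance estimator.

The lower bounds are worst-case statements. For particular designs, such as simple random sampling, the customary estimator is root-$n$ consistent at every sampling fraction. The spectral estimator requires joint inclusion probabilities for the whole population and a partial eigendecomposition, and we have not studied it by simulation. We do not determine the best rate among unbiased estimators when $\sqrt N\ll n\ll N$. Finally, Corollary 2 still assumes a design central limit theorem, which our arguments do not address.

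## Appendix A: Notation

Let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. Put

$$
z_k=\frac{I_k}{\pi_k}-1,\qquad\check y_k=\frac{I_ky_k}{\pi_k},\qquad e_k=\check y_k-y_k=y_kz_k.
$$

The vector $z$ is centered with covariance matrix $\Gamma/f$. Hence, for every nonrandom vector $a$,

$$
E_p(a^\top z)^2\le\Lambda\|a\|^2/f.\tag{A.1}
$$

The definition of $\kappa$ gives

$$
(K^2)_{kk}=\sum_\ell K_{k\ell}^2\le f\kappa^2,\qquad\|K\|_F^2\le n\kappa^2.\tag{A.2}
$$

Both estimators have the form

$$
n\widehat V(y)=\frac1N\sum_{k\in S}\frac{\Gamma_{kk}y_k^2}{\pi_k}+\frac1N\check y^\top B\check y\tag{A.3}
$$

for a symmetric nonrandom matrix $B$. For $\widehat V_{\rm HT}$, $B_{k\ell}=K_{k\ell}\pi_k\pi_\ell/\pi_{k\ell}$. For $\widehat V_{\rm sp}$, $B=\sum_{|\nu_i|>\kappa}\nu_iu_iu_i^\top$. Applying Lemma E.1 to the first sum gives

$$
\operatorname{Err}(\widehat V;y)\le2\Lambda^{3/2}\omega(y)+\frac1NE_p\big|\check y^\top B\check y-y^\top Ky\big|.\tag{A.4}
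$$

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1

Let $Q=\check y^\top B\check y$. Since $E_pQ=y^\top Ky$, every constant $c$ satisfies

$$
E_p|Q-y^\top Ky|\le2E_p|Q-c|.\tag{B.1}
$$

First take $c=y^\top By$, so that $Q-c=(\check y+y)^\top Be$. Since $E_pz_k^2\le\Lambda/f$,

$$
E_p\|\check y+y\|^2=\sum_ky_k^2(E_pz_k^2+4)\le5\Lambda\|y\|^2/f.
$$

Apply (A.1) to each coordinate of $Be$, and then use (A.2):

$$
E_p\|Be\|^2\le\frac\Lambda f\sum_\ell y_\ell^2\sum_kB_{k\ell}^2\le\frac{\Lambda\kappa^2}{\lambda^2}\|y\|^2.
$$

By Cauchy–Schwarz, the right side of (B.1) is at most $2\sqrt5\,\Lambda\lambda^{-1}\kappa f^{-1/2}\|y\|^2$.

Next take $c=0$. Then

$$
E_p|Q|\le\sum_{k,\ell}|K_{k\ell}y_ky_\ell|\le\|K\|_F\|y\|^2\le\kappa\sqrt n\,\|y\|^2.
$$

Substituting the smaller of the two bounds into (A.4) proves the theorem. ∎

### B.2 Proof of Proposition 1

Here $B_{kk}=0$ and $|B_{k\ell}|\le2C_0/N$. We use (B.1) with $c=y^\top By$, together with

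$$
E_p|(\check y+y)^\top Be|\le\sum_k|y_k|\Big\{E_p\big[|(Be)_k|\;\big|\;I_k=1\big]+E_p|(Be)_k|\Big\}.
$$

By (A.1), $E_p(Be)_k^2\le CM_2(y)/n$. For $\ell\ne k$, condition (S) gives $E_p[z_\ell^2\mid I_k=1]\le C/f$. For distinct $j,k,\ell$,

$$
\big|E_p[z_jz_\ell\mid I_k=1]\big|
=\Big|\frac{\pi_{jk\ell}}{\pi_j\pi_k\pi_\ell}-\frac{\pi_{jk}}{\pi_j\pi_k}-\frac{\pi_{k\ell}}{\pi_k\pi_\ell}+1\Big|
\le\tau+\frac{2C_0}n.
$$

Expanding the square yields $E_p[(Be)_k^2\mid I_k=1]\le C(\tau+n^{-1})M_2(y)$. Since $\sum_k|y_k|\le NM_2(y)^{1/2}$, the result follows from (A.4). ∎

### B.3 Proof of Theorem 2

**The design.** Let $q=\sqrt N$ and identify $U$ with the affine plane $\mathbb F_q^2$. The plane has $q+1$ directions, each consisting of $q$ parallel lines of $q$ points. Since $q$ is odd, we can assign signs $b_\theta=\pm1$ to the directions with $\sum_\theta b_\theta=0$. For $k\neq\ell$, let $b_{k\ell}$ be the sign of the direction joining them. Put

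$$
\beta=\frac{\kappa_0}{2\sqrt n},\qquad
s=\begin{cases}1,&n\le q,\\(1-f)q/(n-1),&n>q,\end{cases}\qquad t=\frac\beta s.
$$

Because $N\ge3n$ and $n\ge9$, we have $s\ge\frac23\min(1,q/n)\ge n^{-1/2}$. Hence $t\le1/2$.

Select direction $\theta$ with probability $(1+tb_\theta)/(q+1)$. If $n\le q$, select one line of that direction uniformly and draw a simple random sample of $n$ of its points. If $n>q$, draw a simple random sample of $h=n/q$ lines of that direction and take all their points. In both cases, each unit has inclusion probability $f$ given $\theta$.

**Second-order probabilities.** All directions other than $\theta$ contain the same number of ordered pairs of sampled units, and direction $\theta$ contains $n(n-1)s$ more. This is clear for $n\le q$. For $n>q$, the difference is $hq(q-1)-qh(h-1)=n(1-f)q$. It follows that

$$
\sum_{k\ne\ell\in S}b_{k\ell}=n(n-1)s\,b_\theta.\tag{B.2}
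$$

Let $\pi^0=n(n-1)/\{N(N-1)\}$. Each direction contains $N(q-1)$ ordered pairs of population units, all with the same inclusion probability given $\theta$. Selecting the direction of a pair therefore raises its conditional inclusion probability by

$$
\frac{n(n-1)s}{N(q-1)}=(q+1)s\pi^0.
$$

If $t$ were zero, all pairs would have the same probability, necessarily $\pi^0$. Thus

$$
\pi_{k\ell}=\pi^0(1+\beta b_{k\ell}).
$$

Since $1-1/n\le\pi^0/f^2\le1$, we obtain $|\pi_{k\ell}/f^2-1|\le n^{-1}+\beta$. This gives $\pi_{k\ell}\ge f^2/2$ and $\kappa\le n^{-1/2}+\kappa_0/2\le\kappa_0$.

Every sample has probability at most $1+t$ times its probability under the design with $t=0$. That design has the same $\pi_k$ and the matrix $\Gamma$ of simple random sampling, whose norm is at most one. Hence $\Lambda\le2$, and our design belongs to $\mathcal D(\kappa_0)$.

**Proof of (i).** Let $g=n\widehat V_{\rm HT}(\mathbf 1)$. Use (B.2), the identity $(n-1)f^2/\pi^0=n-f$, and $(1+\beta b)^{-1}=(1-\beta b)/(1-\beta^2)$ for $b=\pm1$. They give

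$$
g=1-f+\frac1n\sum_{k\ne\ell\in S}\Big(1-\frac{f^2}{\pi_{k\ell}}\Big)
=\frac{(n-f)\beta(sb_\theta-\beta)}{1-\beta^2}.
$$

Since $\beta\le s/2$, every sample satisfies

$$
|g|\ge\frac{(n-1)\beta s}2\ge\frac{\kappa_0}7\min\big(\sqrt n,\sqrt{N/n}\big).\tag{B.3}
$$

Let $E_a$ denote expectation over i.i.d. signs $y_k$ with mean $a$, independent of the sample. Since $V(\mathbf 1)=0$,

$$
E_a[nV(y)]=(1-a^2)(1-f),\qquad
E_a[n\widehat V_{\rm HT}(y)]=(1-a^2)(1-f)+a^2g.\tag{B.4}
$$

Jensen's inequality gives $E_{1/2}\operatorname{Err}(\widehat V_{\rm HT};y)\ge E_p|g|/4$. Part (i) follows from (B.3).

**Proof of (ii).** The sample now lies in one selected line $L$, and each line has positive probability. Define

$$
T_L(y)=E_p\big[n\{\widetilde V(y)-\widehat V_{\rm HT}(y)\}\mid L\big].
$$

This is a function of $(y_k)_{k\in L}\in\{-1,1\}^L$, so it has a unique multilinear expansion. Unbiasedness gives $\sum_L\Pr(L)T_L(y)=0$ for all $y$. A set of two or more points lies in at most one line. Comparing coefficients therefore shows that each $T_L$ is affine.

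By (B.4), the function

$$
\psi_L(a)=E_aE_p\big[n\{\widetilde V(y)-V(y)\}\mid L\big]
$$

equals $a^2g$ plus an affine function of $a$. Consequently,

$$
\tfrac14|\psi_L(\tfrac12)|+\tfrac14|\psi_L(-\tfrac12)|+\tfrac12|\psi_L(0)|\ge|g|/8.
$$

Average over $L$ and apply Jensen's inequality. For some $a\in\{-\frac12,0,\frac12\}$, we obtain $E_a\operatorname{Err}(\widetilde V;y)\ge E_p|g|/8$. Part (ii) follows from (B.3). ∎

**Verification of Remark 2.** Here $\beta=t=4/n$ and $f\to0$, so $g=4b_\theta+o(1)$ and $\Pr(b_\theta=1)\to1/2$. Changing one outcome changes $n\widehat V_{\rm HT}$ by $O(1/n)$ and $nV$ by $O(1/N)$. By the Efron–Stein inequality, both have variance $O(1/n)$ given $S$. The stated limits follow from (B.4). Asymptotic normality of the sample mean is the i.i.d. central limit theorem, applied given $S$.

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 3

If $\kappa=0$, then $K=B=0$ and (A.4) gives the result. Otherwise, write

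$$
\check y^\top B\check y-y^\top Ky=y^\top(B-K)y+2e^\top By+e^\top Be.
$$

The first term is at most $\kappa\|y\|^2$ in absolute value, since $\|B-K\|_{\rm op}\le\kappa$.

For the second term, $B^2\preceq K^2$ and (A.2) give $(By)_k^2\le(B^2)_{kk}\|y\|^2\le f\kappa^2\|y\|^2$. By (A.1),

$$
E_p(e^\top By)^2\le\frac\Lambda f\sum_ky_k^2(By)_k^2\le\Lambda\kappa^2\|y\|^4.
$$

For the third term, first note that

$$
\sum_{|\nu_i|>\kappa}|\nu_i|u_{ik}^2\le\frac{(K^2)_{kk}}\kappa\le f\kappa.\tag{C.1}
$$

Applying (A.1) to each $u_i^\top e$ then gives

$$
E_p|e^\top Be|\le\sum_{|\nu_i|>\kappa}|\nu_i|E_p(u_i^\top e)^2
\le\frac\Lambda f\sum_ky_k^2\sum_{|\nu_i|>\kappa}|\nu_i|u_{ik}^2\le\Lambda\kappa\|y\|^2.
$$

The three contributions total at most $(1+\sqrt\Lambda)^2\kappa\|y\|^2\le4\Lambda\kappa\|y\|^2$. Substitute into (A.4). ∎

### C.2 Proof of Theorem 4

We use the classical fact that one unit per stratum carries no information on within-stratum variation. Mixing this scheme with a clustered one nearly cancels the pairwise covariances.

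**The design.** Divide $U$ into $n$ blocks of size $G=N/n\ge3$. Put

$$
\varepsilon=\frac{\kappa_0}2,\qquad\alpha=\frac{(1-\varepsilon)(G-1)}{2G}.
$$

With probability $1-\alpha\ge1/2$, draw one unit uniformly and independently from each block. Call this event $\mathcal E$. Otherwise, draw a simple random sample of $n/3$ blocks, and independently a simple random sample of three units in each.

Then $\pi_k=f$. Two units in the same block have $\pi_{k\ell}=2\alpha/\{G(G-1)\}=(1-\varepsilon)f^2$. For units in different blocks, symmetry and $\sum_{\ell\ne k}\pi_{k\ell}=(n-1)f$ give

$$
\frac{\pi_{k\ell}}{f^2}-1=-\frac{(1-\varepsilon)(G-1)}{G(n-1)}.
$$

Thus $\pi_{k\ell}\ge f^2/2$ and $\kappa^2\le\varepsilon^2+(n-1)^{-1}\le\kappa_0^2$. The matrix $\Gamma$ has diagonal entries $1-f$, nonpositive off-diagonal entries and zero row sums. Hence $\Lambda\le2$, and the design belongs to $\mathcal D(\kappa_0)$.

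**Two priors.** Under prior 1, the $y_k$ are independent uniform signs. Under prior 2, the blocks receive independent uniform signs, each shared by all units of its block. Then

$$
E_1[nV(y)]-E_2[nV(y)]=(G-1)f\varepsilon=(1-f)\varepsilon.
$$

On $\mathcal E$, the data $(S,(y_k)_{k\in S})$ have the same law under both priors. For any estimator with finite error, it follows that $E_1E_p[\widetilde V1_{\mathcal E}]=E_2E_p[\widetilde V1_{\mathcal E}]$. Since $\mathcal E$ is independent of $y$,

$$
\sum_{i=1}^2E_i\operatorname{Err}(\widetilde V;y)
\ge\sum_{i=1}^2\big|E_iE_p[n(\widetilde V-V)1_{\mathcal E}]\big|
\ge\Pr(\mathcal E)(1-f)\varepsilon\ge\frac{\kappa_0}6.
$$

One of the two terms on the left is at least $\kappa_0/12$. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 5

Let $\widehat V$ be either estimator, under the corresponding assumptions.

**Oracle pseudo-values.** By (A1), $\eta$ is independent of the sample. By (A4) and (M1), $E_P[\eta_1^2]<\infty$. Lemma E.2 gives $E[M_2(\eta)]=O(1)$ and $E[\omega(\eta)]\to0$. Apply Theorem 3, Theorem 1 or Proposition 1 conditionally on $\eta$, using (1). This yields

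$$
nE|\widehat V(\eta)-V(\eta)|\to0.
$$

Next, write $nV(\eta)=N^{-1}\sum_k\Gamma_{kk}\eta_k^2+N^{-1}\eta^\top K\eta$. The first term differs from its expectation by $o_P(1)$, by Lemma E.2. The $\eta_k$ are independent, with means $m_k$ and variances $v_k$ satisfying $\sum_k(m_k^2+v_k)=O(N)$. Since $K$ has zero diagonal and $|K_{k\ell}|\le C_0/N$,

$$
\operatorname{Var}\Big(\frac{\eta^\top K\eta}N\Big)
=\frac4{N^2}\sum_kv_k(Km)_k^2+\frac2{N^2}\sum_{k\ne\ell}K_{k\ell}^2v_kv_\ell=O(1/N).
$$

Therefore $n\{\widehat V(\eta)-V_1\}=o_P(1)$.

**Stability.** For an array $a$ on $S$, put $\|a\|_w^2=N^{-1}\sum_{k\in S}a_k^2/\pi_k$. By (S), this is at most $C_0n^{-1}\sum_{k\in S}a_k^2$. For any arrays $a$ and $b$, including data-dependent ones, (A.3) and Cauchy–Schwarz give

$$
n|\widehat V(a)-\widehat V(b)|\le(\Lambda+F)\|a-b\|_w\|a+b\|_w,
\qquad F^2=\sum_{k,\ell\in S}\frac{B_{k\ell}^2}{\pi_k\pi_\ell}.\tag{D.1}
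$$

For large $n$, the ratios $\pi_{k\ell}/(\pi_k\pi_\ell)$ with $k\neq\ell$ lie in $[1/2,2]$. For both estimators, (A.2) and (C.1) then give $\|B\|_F^2\le4n\kappa^2$ and $|B_{kk}|\le f\kappa$. Hence

$$
E_pF^2\le2\|B\|_F^2+\sum_k\frac{B_{kk}^2}{\pi_k}\le(8+C_0)n\kappa^2=O(1).
$$

**Fitted pseudo-values.** Work on the event that the $\widehat p_k$ are bounded below. We have

$$
\widehat\eta_k-\eta_k=\Big(1-\frac{r_k}{\widehat p_k}\Big)(\widehat m_k-m_k)-\frac{r_k\epsilon_k(\widehat p_k-p_k)}{p_k\widehat p_k}.
$$

Since $|\widehat p_k-p_k|\le1$, it follows that

$$
\|\widehat\eta-\eta\|_w^2\le C\{\|\widehat m-m\|_w^2+H\},
\qquad H=\frac1N\sum_{k\in S}\frac{\epsilon_k^2|\widehat p_k-p_k|}{\pi_k}.
$$

For each $t>0$,

$$
H\le\frac{C_0t^2}n\sum_{k\in S}|\widehat p_k-p_k|+\frac1N\sum_{k\in S}\frac{\epsilon_k^21_{\{|\epsilon_k|>t\}}}{\pi_k}.
$$

The first term is $o_P(1)$. By Lemma E.2, the limiting expectation of the second is arbitrarily small for large $t$. Thus $H=o_P(1)$ and $\|\widehat\eta-\eta\|_w=o_P(1)$. Since $\|\eta\|_w=O_P(1)$, inequality (D.1) gives $n\{\widehat V(\widehat\eta)-V_1\}=o_P(1)$.

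**Second component.** Let $\zeta_k=r_k\epsilon_k\sqrt{1-p_k}/p_k$, so that $nV_2=fN^{-1}\sum_kE[\zeta_k^2]$. Lemmas E.1 and E.2 give $f\|\zeta\|_w^2-nV_2=o_P(1)$. The function $u\mapsto(1-u)/u^2$ is bounded and Lipschitz away from zero. Therefore

$$
\big|n\widehat V_2-f\|\zeta\|_w^2\big|
\le C\{\|\widehat m-m\|_w^2+\|\epsilon\|_w\|\widehat m-m\|_w+H\}=o_P(1).
$$

Adding the two components proves the theorem. ∎

### D.2 Proof of Corollary 2

Theorem 3(ii) of Dagdoug and Haziza (2026) states that $\sqrt n(\widehat\mu_{\rm cf}-\widehat\mu_{\rm or})=o_P(1)$ under (A1)–(A4), (D2), (R), and the lower bound on the fitted propensities. It uses neither (D4) nor a fourth moment.

Write $\sqrt N(\widehat\mu_{\rm or}-\mu)=A_1+A_2$, where

$$
A_1=\frac1{\sqrt N}\sum_kz_k\eta_k,\qquad
A_2=\frac1{\sqrt N}\sum_k\Big(\frac{r_k}{p_k}-1\Big)\epsilon_k.
$$

The summands of $A_2$ are independent and centered, and $\operatorname{Var}(A_2)=NV_2\to c_2$. Lemma E.2 gives the Lindeberg condition, so $A_2$ converges in law to $\mathcal N(0,c_2)$.

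Given the population triples, the characteristic function of $A_1$ converges in probability to $u\mapsto\exp(-c_1u^2/2)$. This follows from (CL) when $c_1>0$, and from $E[A_1^2]=NV_1\to0$ otherwise. Since $A_2$ is a function of the population triples, $A_1+A_2$ converges in law to $\mathcal N(0,c_1+c_2)$.

Finally, (R) and Markov's inequality give the prediction condition of Theorem 5. That theorem and (D1) imply $N\{\widehat V(\widehat\eta)+\widehat V_2\}\to c_1+c_2>0$ in probability. Slutsky's theorem completes the proof. ∎

## Appendix E: Auxiliary lemmas

**Lemma E.1.** *For nonrandom $y$ and coefficients $|a_k|\le\Lambda$,*

$$
E_p\Big|\frac1N\sum_ka_ky_k^2z_k\Big|\le2\Lambda^{3/2}\omega(y).
$$

*Proof.* Fix $t>0$. By (A.1), the units with $|y_k|\le t$ contribute at most $\Lambda^{3/2}\{(nN)^{-1}\sum_{|y_k|\le t}y_k^4\}^{1/2}$. Since $E_p|z_k|\le2$, the others contribute at most $2\Lambda N^{-1}\sum_{|y_k|>t}y_k^2$. Take the infimum over $t$. ∎

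**Lemma E.2.** *Assume (A2), and let $\xi_k=\xi(\mathbf x_k,y_k,r_k)$ with $E_P[\xi_1^2]<\infty$. For almost every covariate sequence, $E[M_2(\xi)]=O(1)$ and*

$$
\lim_{t\to\infty}\limsup_{N\to\infty}\frac1N\sum_kE\big[\xi_k^21_{\{|\xi_k|>t\}}\big]=0.
$$

*Moreover, $E[\omega(\xi)]\to0$, and $N^{-1}\sum_ka_k(\xi_k^2-E[\xi_k^2])=o_P(1)$ for uniformly bounded coefficients $a_k$ that are nonrandom given $\mathbf X$.*

*Proof.* For each integer $t\ge0$, the strong law shows that the displayed average converges almost surely to $E_P[\xi_1^21_{\{|\xi_1|>t\}}]$. This proves the first two statements.

For the last two, split at $|\xi_k|=t$. The bounded part contributes at most $t^2n^{-1/2}$ to $\omega(\xi)$, and its centered weighted average has variance $O(t^4/N)$. The remaining part is controlled in $L_1$ by the display. Let $n\to\infty$ and then $t\to\infty$. ∎
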